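# The Minimax Regret of Heavy-tailed Contextual Bandits with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual bandits with heavy-tailed rewards and unknown variances, Ye, Jin, Agarwal and Zhang (2025) give the regret bound $\widetilde O(d\sqrt{\Lambda\log N}+\tau d(\log N)^{3/4})$ under a fourth-moment condition. Here $d$ is the eluder dimension, $N$ is the covering number, $\Lambda$ is the total variance and $\tau$ is a tail scale. They leave the dependence on $d$ open. We give an algorithm with regret

$$\widetilde O\Big(\sqrt{d\ell\Lambda}+\tau^{1/2}(d\ell)^{3/4}\Lambda^{1/4}+\tau d\ell^{3/4}\Big),\qquad \ell=1+\min\{\log N,d\}.$$

It needs no reward range, no moment above the second, and no finite cover. We also prove a lower bound that matches all three terms up to logarithmic factors when $\Lambda\ge\tau^2\ell$ and the horizon is long enough. In particular, the exponent $3/4$ is optimal, even for bounded rewards and two actions per round.

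## 1 Introduction

A variance-dependent regret bound replaces the horizon $T$ by the total variance $\Lambda$ of the observed rewards. Such a bound is most useful when rewards are occasionally very large. In that situation the learner is also unlikely to know the variance of each round.

For linear rewards with noise bounded by $R$, Zhao et al. (2023) obtain regret $\widetilde O(d\sqrt\Lambda+dR)$ without knowing the variances. For general classes, Pacchiano (2025) and Jia et al. (2024) obtain $\widetilde O(d\sqrt{\Lambda\log N}+Rd\log N)$, and Jia et al. prove a lower bound $\Omega(\sqrt{d\Lambda}+d)$. Wang et al. (2024) reach a square-root dependence on the dimension, but must model the whole reward distribution.

The closest work is Ye et al. (2025), who use Catoni's estimator to make the dependence on $R$ logarithmic. Their leading term is $\sqrt{d\Lambda\log N}$ for known variances and is larger by a factor $\sqrt d$ for unknown variances. Table 1 lists the best bounds we know of for this model. Appendix A discusses further work and the sources of our techniques.

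**Table 1.** Regret for general reward classes with means of order one, up to logarithmic factors.

| Result | Known variances | Noise condition | Regret |
|---|---|---|---|
| Ye et al., Theorem 2 | yes | range $R$ | $\sqrt{d\Lambda\log N}+d\log N$ |
| Pacchiano; Jia et al. | no | range $R$ | $d\sqrt{\Lambda\log N}+Rd\log N$ |
| Ye et al., Theorem 3 | no | range $R$, fourth moment | $d\sqrt{\Lambda\log N}+\tau d(\log N)^{3/4}$ |
| **Theorem 2 (upper bound)** | no | Assumption 1 | $\sqrt{d\ell\Lambda}+\tau^{1/2}(d\ell)^{3/4}\Lambda^{1/4}+\tau d\ell^{3/4}$ |
| **Theorem 1 (lower bound)** | no | Assumption 1 | the same, for $\Lambda\ge\tau^2\ell$ |

### 1.1 Our contributions

Write

$$\mathfrak R(d,\ell,\Lambda,\tau)=\sqrt{d\ell\Lambda}+\tau^{1/2}(d\ell)^{3/4}\Lambda^{1/4}+\tau d\ell^{3/4}.$$

Our first result is an algorithm with regret $\widetilde O(\mathfrak R)$. It removes the extra $\sqrt d$ from the leading term of Ye et al. under a weaker assumption. The middle term is the geometric mean of $\sqrt{d\ell\Lambda}$ and $\tau d\ell$. For constant $\tau$, the rate is therefore at most the *known-variance* rate $\sqrt{d\Lambda\log N}+d\log N$, and it is smaller by a factor of at least order $\ell^{1/4}$ when $\Lambda\le d$.

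Our second result shows that $\mathfrak R$ is the minimax rate. The two terms with exponent $3/4$ dominate throughout $\Lambda\le\tau^2d\ell$, and both are unavoidable. Thus the natural guess $\sqrt{d\Lambda\log N}+d$ is false. For example, when $\ell=\Lambda=d$ and the noise is bounded, general classes force regret $\widetilde\Omega(d^{7/4})$, whereas linear classes admit $\widetilde O(d^{3/2})$.

## 2 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\lesssim$ for inequality up to an absolute constant. Throughout, $T\ge8$, $\delta\in(0,1)$ and $\iota=\log(T/\delta)$.

In round $t$ the environment offers a set $\mathcal X_t\subseteq\mathcal X$. The learner picks $x_t\in\mathcal X_t$ and sees $y_t=f^\star(x_t)+\eta_t$. The function $f^\star$ lies in a known class $\mathcal F$ of functions bounded in absolute value by $L_f$. The sets $\mathcal X_t$ and the noise laws may depend on $f^\star$ and on the past.

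Let $\mathbb E_t$ condition on everything that precedes $\eta_t$, including $x_t$. We assume $\mathbb E_t\eta_t=0$ and put

$$\sigma_t^2=\mathbb E_t\eta_t^2,\qquad \Lambda_T=\sum_{t\le T}\sigma_t^2,\qquad R_T=\sum_{t\le T}\Big(\max_{x\in\mathcal X_t}f^\star(x)-f^\star(x_t)\Big).$$

As usual, we assume that maximizers exist and that all selections are measurable.

**Assumption 1.** The learner knows a number $\tau\ge L_f$ such that $\sigma_t^2\le2\,\mathbb E_t\min\{\eta_t^2,\tau^2\}$ for all $t$.

In words, truncation at $\tau$ keeps half of the variance. This holds if $|\eta_t|\le\tau$. Ye et al. assume $\sigma_t\le\sigma_\eta$ and $\mathrm{Var}_t(\eta_t^2)\le c_\eta\sigma_t^2$ with known constants. Since $\min\{z,\tau^2\}\ge z-z^2/(4\tau^2)$, their condition implies ours with $\tau^2=\max\{L_f^2,c_\eta+\sigma_\eta^2\}$. Assumption 1 allows every moment above the second to be infinite.

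**Definition 1 (Eluder dimension).** For a finite sequence $S$ of actions, let $\|g\|_S^2=\sum_{x\in S}g(x)^2$. An action $x$ is *$\alpha$-dependent* on $S$ if

$$|f(x)-f'(x)|\le\max\{\alpha,\|f-f'\|_S\}\quad\text{for all }f,f'\in\mathcal F.$$

Let $d_\alpha(\mathcal F)$ be the largest $n\le T$ for which there are $x_1,\dots,x_n$ such that no $x_i$ with $i\ge2$ is $\alpha$-dependent on its predecessors.

This is a variant of the definition of Russo and Van Roy (2013). Ye et al. use

$$\dim_{1,T}(\mathcal F)=\max_{x_t,\ \bar\sigma_t\ge1}\ \sum_{t\le T}\min\Big\{1,\ \sup_{f,f'}\frac{(f-f')^2(x_t)/\bar\sigma_t^2}{\lambda+\sum_{s<t}(f-f')^2(x_s)/\bar\sigma_s^2}\Big\}$$

with polynomially small $\lambda$. Both of our theorems transfer to this quantity.

- With $\lambda=\alpha^2$ and unit weights, each independent action contributes at least $1/2$. Hence $d_\alpha\le1+2\dim_{1,T}$.
- Conversely, group the rounds by the dyadic size of $\bar\sigma_t$, and split each group into buckets as in Section 3.2 with $\alpha=0$. A round in bucket $j\ge2$ contributes at most $4/(j-1)$, and all rounds with $\bar\sigma_t^2\ge4L_f^2T/\lambda$ together contribute at most $1$. Hence $\dim_{1,T}=\widetilde O(d_0)$.

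Finally, $N(\alpha,\mathcal F)$ denotes the sup-norm covering number. It may be infinite.

## 3 Bandits with Unknown Variance

### 3.1 Lower Bound

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$ and $\ell\in[\log d,d]$ be integers, let $\tau,L_f>0$, and suppose that

$$T\ge(d\ell)^4\max\{1,\tau/L_f\},\qquad \tau^2\ell\le\Lambda\le\tfrac12T\min\{\tau,L_f\}^2.$$

Then there is a class $\mathcal F$ bounded by $L_f$, with $\log|\mathcal F|\le C\ell\log d$ and $d_0(\mathcal F)\le Cd\log^2d$, such that every algorithm has

$$\mathbb E R_T\ge c\,\mathfrak R(d,\ell,\Lambda,\tau)$$

in some environment with $f^\star\in\mathcal F$, $\Lambda_T\le\Lambda$ surely, and $\sigma_t^2\le2\mathbb E_t\min\{\eta_t^2,\tau^2\}$. If $\Lambda\le\tau^2d\ell$, this environment has $|\eta_t|\le\tau$ and $|\mathcal X_t|\le2$.

The proof is in Appendix B. It hides one good action among many more than $d$ candidates. To keep the eluder dimension small, each hypothesis carries a faint signature that identifies the good action when it is read without noise. Secret sharing makes the noisy signature uninformative. A second, fainter signature keeps the dimension small at finer scales. Balancing the two signatures produces the exponent $3/4$.

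**Remark 1.** Taking $\tau^2=\Lambda/\ell$ gives the lower bound $\Omega(d\ell^{1/4}\sqrt\Lambda)$. So a learner that knows only the total variance cannot achieve a $\sqrt d$ dependence, and some tail condition is necessary.

### 3.2 Algorithm

Divide all rewards by $\tau$, so that $\tau=1$ and $|f|\le1$. Set $\alpha=1/T$ and

$$\phi_v(g)=\min\{g^2/v,\ |g|\}.$$

In each round the algorithm issues a mean forecast $m_t\in[-1,1]$ and a variance forecast $v_t\in[1/T,6]$. Experts bet against these forecasts, and the forecasts are chosen so that the bettors' total wealth stays small. An expert whose advice is correct would gain wealth whenever its advice is far from $m_t$. The algorithm therefore discards experts whose advice has been too far from the forecasts.

**Buckets.** The *level* of round $t$ is the number $\nu\in\{8,4,2,\dots\}$ with $v_t\in(\nu/2,\nu]$. Each level has buckets $B_{\nu,1},B_{\nu,2},\dots$, initially empty. Round $t$ goes into the first bucket of its level that is empty or on whose actions $x_t$ is not $\alpha$-dependent. Each bucket holds at most $d_\alpha(\mathcal F)$ rounds.

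**Experts.** Given $x_t$, an expert $e$ announces a closed interval $I_{e,t}\subseteq[-1,1]$. There are two kinds.

- *Cover experts.* If $N=N(\alpha,\mathcal F)<\infty$, each $f_0$ in a minimal cover announces $[f_0(x_t)-\alpha,f_0(x_t)+\alpha]\cap[-1,1]$. Its prior weight is $\pi_e=1/(4N)$.
- *Sketch experts.* A sketch consists of a level $\nu$, an index $j\in[T]$, a radius $\rho\in\{\alpha,2\alpha,\dots,1\}$, a set $J\subseteq[T]$, and values $z_s\in T^{-2}\mathbb Z\cap[-1,1]$ for $s\in J$. Put $z_s=m_s$ for $s\notin J$. The expert announces the closed convex hull of
$$\Big\{f(x_t):\ f\in\mathcal F,\ \sum_{s\in B_{\nu,j},\,s<t}(f(x_s)-z_s)^2\le\rho^2\Big\},$$
or $[-1,1]$ if this set is empty. Its prior weight is $\pi_e=T^{-5(|J|+1)}$.

There are at most $T^{3+4q}$ sketches with $|J|=q$, so $\sum_e\pi_e\le1/2$.

**Forecasts.** Expert $e$ has wealth $w_e$, initially $\pi_e$. One more account $w_0$, initially $1/2$, bets that $v_t$ is too large. For a candidate forecast $(m,v)$, let $m+g_e$ be the point of $I_{e,t}$ nearest to $m$, and define

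$$u_e=\frac{2^{-8}g_e}{\max\{v,|g_e|\}},\qquad U_1=\sum_ew_eu_e,\qquad U_2=128\sum_ew_eu_e^2-\frac{w_0}{128}.$$

Let $(m_t,v_t)$ be a fixed point of the map that sends $(m,v)$ to the Euclidean projection of $(m+U_1,v+U_2)$ onto $[-1,1]\times[1/T,6]$. The map is continuous, so Brouwer's theorem supplies one. At the fixed point,

$$(m'-m_t)U_1+(v'-v_t)U_2\le0\quad\text{for all }(m',v')\in[-1,1]\times[1/T,6].\tag{1}$$

Write $g_{e,t}$ and $u_{e,t}$ for the values there. With $r_t=y_t-m_t$, $\bar r_t=\min\{|r_t|,4\}$, and $\psi$ the projection onto $[-\frac14,\frac14]$, the returns are

$$X_{e,t}=\psi(u_{e,t}r_t)+64u_{e,t}^2\bar r_t^2-\tfrac12u_{e,t}g_{e,t},\qquad X_{0,t}=\frac{v_t-4\bar r_t^2}{128}.\tag{2}$$

All returns are at least $-1/2$.

**Confidence set.** Say that $f$ *agrees* with $e$ up to time $t$ if $f(x_s)\in I_{e,s}$ for all $s\le t$. Let $\mathcal F_t$ consist of those $f\in\mathcal F$ for which every expert that agrees with $f$ up to time $t$ satisfies

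$$\sum_{s\le t}\phi_{v_s}(g_{e,s})\le\Gamma_e:=2^{10}\log\frac6{\delta\pi_e}.\tag{3}$$

> **Algorithm 1 (Forecast-and-Sketch OFUL).** Input: $\mathcal F,T,\delta,\tau$. Set $\mathcal F_0=\mathcal F$. For $t=1,\dots,T$:
> 1. Choose $x_t\in\arg\max_{x\in\mathcal X_t}\sup_{f\in\mathcal F_{t-1}}f(x)$, or any action if $\mathcal F_{t-1}$ is empty.
> 2. Compute the intervals and the forecast $(m_t,v_t)$. Put $t$ in its bucket.
> 3. Observe $y_t$. Multiply each wealth, including $w_0$, by one plus its return (2).
> 4. Form $\mathcal F_t$ by (3).

### 3.3 Analysis

**Theorem 2.** Suppose that Assumption 1 holds. In the original units, let $d=d_{\tau/T}(\mathcal F)$ and $\ell=1+\min\{\log N(\tau/T,\mathcal F),d\}$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$R_T\lesssim\iota\sqrt{d\ell\Lambda_T}+\iota^{3/2}\tau^{1/2}(d\ell)^{3/4}\Lambda_T^{1/4}+\iota^3\tau d\ell^{3/4}.$$

The algorithm is not given $\Lambda_T$. If $\Lambda_T\le\Lambda$ surely, the choice $\delta=1/T$ gives $\mathbb ER_T=\widetilde O(\mathfrak R(d,\ell,\Lambda,\tau))$, which matches Theorem 1.

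**Proof Sketch.** The proof has three parts, which are carried out in Appendix C. We keep $\tau=1$.

**Part I: The forecasts can replace the variances.** A single $v_t$ need not be close to $\sigma_t^2$. The following two properties are enough.

**Lemma 1.** With probability at least $1-\delta$, we have $f^\star\in\mathcal F_t$ for all $t\le T$, and

$$\sum_tv_t\lesssim\Lambda_T+\sum_t(f^\star(x_t)-m_t)^2+\iota.$$

**Part II: Width of the confidence set.** This part is deterministic.

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that, for each $f\in\mathcal F_t$ and each level $\nu$, the buckets after round $t$ satisfy

$$\sum_{j\ge2}\ \sum_{s\in B_{\nu,j}}\phi_\nu(f(x_s)-m_s)\le\beta:=C_0\ell\iota.$$

Lemma 2 alone would give regret $\widetilde O(\sqrt{d\ell\Lambda_T}+d\ell)$. To do better, observe that it makes the vector $(f(x_s)-m_s)$ nearly sparse on some early bucket. A short sketch of that bucket then predicts $f$ on all later buckets. A short sketch has a small threshold $\Gamma_e$, so large deviations are much rarer than Lemma 2 allows.

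**Lemma 3.** If round $t$ is put in $B_{\nu,j}$, then all $f,f'\in\mathcal F_{t-1}$ satisfy

$$|f(x_t)-f'(x_t)|\lesssim\alpha+\sqrt{\frac{\nu\beta}j}+\nu^{1/4}\Big(\frac\beta j\Big)^{3/4}+\frac\beta{j\,\ell^{1/4}}.$$

**Part III: Bounding the regret.** By optimism, the regret of a round is at most this width. Summing over buckets of size at most $d$ gives the three terms of Theorem 2.

## 4 Conclusion

We have determined, up to logarithmic factors, the minimax regret of contextual bandits with unknown variances as a function of the eluder dimension, the covering number, the total variance and the tail scale.

The upper bound holds for every total variance and horizon. The matching lower bound requires $\Lambda\ge\tau^2\ell$ and a polynomially large horizon, and it uses adaptive decision sets. We have not determined the rate for smaller $\Lambda$ or for oblivious decision sets. Like the algorithms of Ye et al., ours is not computationally efficient.

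## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.
- S. Ben-David, D. Pál, S. Shalev-Shwartz (2009). Agnostic online learning. COLT.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré.
- T. N. Do, H. D. Nguyen (2026). Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.
- G. Genalti, A. M. Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. IEEE Trans. Inf. Theory.
- J. He, Q. Gu (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
- P. Huber (1964). Robust estimation of a location parameter. Ann. Math. Statist.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei (2024). How does variance shape the regret in contextual bandits? NeurIPS.
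- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- X. Li, Q. Sun (2023). Variance-aware robust reinforcement learning with linear function approximation under heavy-tailed rewards. arXiv:2303.05606.
- A. Pacchiano (2025). Second order bounds for contextual bandits with function approximation. ICLR.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- A. Shamir (1979). How to share a secret. Commun. ACM.
- V. Vovk (2007). Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun (2024). More benefits of being distributional: second-order bounds for reinforcement learning. ICML.
- A. Wyner (1975). The common information of two dependent random variables. IEEE Trans. Inf. Theory.
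- C. Ye, Y. Jin, A. Agarwal, T. Zhang (2025). Catoni contextual bandits are robust to heavy-tailed rewards. arXiv, February 2025.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT.

## Appendix A. Additional Related Works

**Heavy tails and lower bounds.** Li and Sun (2023) give variance-aware bounds for heavy-tailed linear models. For multi-armed bandits, Genalti and Metelli (2026) study the cost of unknown moments, and Do and Nguyen (2026) characterize adaptation by a tail-visibility condition similar in spirit to Assumption 1. He and Gu (2025) prove variance-dependent lower bounds for linear classes. Fourth roots also occur in the bound $\widetilde O(d^{3/4}(\log K)^{1/4}\sqrt T)$ of Jin (2026) for $K$-action linear bandits with adaptive action sets.

**Techniques.** Choosing a forecast so that a bettor's wealth cannot grow is *defensive forecasting*, developed by Levin and by Vovk, Takemura and Shafer (see Vovk, 2007). Our fixed point resembles Huber's (1964) joint estimate of location and scale, and $\psi$ plays the role of Catoni's (2012) influence function. Abbasi-Yadkori et al. (2012) build confidence sets from online predictions. The buckets come from the counting argument of Russo and Van Roy (2013), and experts indexed by a few labelled rounds go back to Ben-David et al. (2009).

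The lower bound uses Shamir's (1979) secret sharing, the soft-covering argument of Wyner (1975) and Han and Verdú (1993), and a safe default action as in Jia et al. (2024).

## Appendix B. Proof for the Lower Bound

The notation in this appendix is independent of Section 3.2. We take $d$ sufficiently large.

### B.1 The case $\Lambda>\tau^2d\ell$

Here $\mathfrak R\le3\sqrt{d\ell\Lambda}$, and the standard multi-task construction suffices (Lattimore and Szepesvári, 2020, Chapter 24). Let $k=\lceil d/\ell\rceil+1$, $\sigma^2=\Lambda/T$ and $\Delta=\frac\sigma2\sqrt{k/T}$. For $\theta,x\in[k]^\ell$ let $f_\theta(x)=\Delta\sum_j\mathbf 1\{x_j=\theta_j\}$, and use $\mathcal N(0,\sigma^2)$ noise.

Then $|f_\theta|\le\sigma\le L_f$, and the tail condition holds because $\sigma^2\le\tau^2/2$. Lemma 4 in Appendix D, applied to $f_\theta/\Delta$, gives $d_0\lesssim d\log d$.

Fix $j$ and the other coordinates of $\theta$, and compare with the environment in which the $j$th summand is deleted. By the Pinsker and Jensen inequalities, the expected number of rounds with $x_{t,j}=\theta_j$, averaged over $\theta_j$, is at most

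$$T/k+T\sqrt{\Delta^2T/(4k\sigma^2)}\le3T/4.$$

So the average regret is at least $\ell\Delta T/4\ge\sqrt{d\ell\Lambda}/8$.

### B.2 The case $\Lambda\le\tau^2d\ell$

Replace $\Lambda$ by $\Lambda/\tau^2\in[\ell,d\ell]$, and put $n=\lceil20\ell\max\{1,\tau/L_f\}\rceil$. We construct a problem with means in $[0,5/(4n)]$, noise bounded by $4$, total variance at most $7\Lambda$, and regret $\gtrsim(d\ell)^{3/4}\max\{\Lambda,d\}^{1/4}$. Multiplying its rewards by $\tau/4$ then proves the theorem.

**Part I: The construction.** Set

$$a=20\Big\lceil\Big(\frac{d\ell}{\max\{\Lambda,d\}}\Big)^{1/4}\Big\rceil,\qquad Q=\Big\lceil\frac d{a^2}\Big\rceil,\qquad P=\ell aQ,\qquad \zeta=\frac{\mathbf 1\{\Lambda>d\}}{a^3},$$

$$M=\lceil20\ell\log d\rceil,\qquad p=\frac\ell{2d},\qquad D=\Big\lceil\frac{50M}p\Big\rceil,\qquad\gamma=\frac1{a\sqrt M}.$$

These choices give

$$20\le a\le40\ell^{1/4},\qquad 2\le Q\le\frac{2d}{a^2},\qquad \frac{d\ell}a\le P\le\frac{2d\ell}a,\qquad Pp\le\frac{\ell^2}a,\qquad T\ge P^3n.$$

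Also $D\ge\max\{2000d\log d,\,8a^2,\,aQ\}$ and $D\lesssim d\log d$. It suffices to force regret $\gtrsim P$.

We use the following objects.

- A *station* is a triple $s=(j,r,w)\in[\ell]\times[a]\times[Q]$, read as block, row and column. Identify the $P$ stations with distinct elements of $\mathbb F_q$, for a prime $q\in(P,2P]$.
- A *history* $h=((c_j,z_j))_{j\le|h|}$ is a sequence of fewer than $\ell$ elements of $[2a]\times\mathbb F_q$.
- A *risky action* is a pair $x=(s,h)$ with $s$ in block $|h|+1$. There is also one safe action.
- A *parameter* is $\theta=(i,u,\kappa)$, where $i$ is a station, $u\in\mathbb F_q^\ell$ and $\kappa\in[d^{15\ell}]$. It *fits* $h$ if $z_j=u_j+ic_j$ for all $j\le|h|$.

The numbers of histories, actions and parameters are each at most $\exp(M)$.

Draw three tables with independent entries: $\chi_{j,c}(z)$ uniform on $[Q]$, $E(i,s)$ uniform on $\{0,1\}$, and $H(\theta,x)\sim\mathrm{Ber}(p)$. For $x=(s,h)$ with $s=(j,r,w)$, define

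$$G(\theta,x)=\begin{cases}\sum_{c\in\{2r-1,2r\}}\mathbf 1\{\chi_{j,c}(u_j+ic)=w\}&\text{if $\theta$ fits $h$},\\ 3+E(i,s)&\text{otherwise},\end{cases}$$

$$F_\theta(x)=\mathbf 1\{s=i\}+G(\theta,x)/a+\gamma H(\theta,x).$$

The last two terms sum to at most $5/a\le1/4$. At the safe action, set $F_\theta=1/2$. The class is $\mathcal F=\{F_\theta/n\}$.

The environment with parameter $\theta$ runs through the blocks in order, starting from the empty history. Block $j$ consists of at most $n$ *passes*, and each pass visits all stations of the block in a fixed order. At station $s$, the environment offers the safe action and $x=(s,h)$ until the learner plays $x$.

The safe reward is deterministic. The reward of $x$ is $Y^0+Y^1+Y^2-\zeta/n$, built from independent coins:

- $Y^0\sim\mathrm{Ber}(\mathbf 1\{s=i\}/n)$;
- $Y^1$ is a sum of $\mathrm{Ber}(1/(an))$ *share coins*, one for each $c$ counted in $G(\theta,x)$;
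- $Y^2\sim\mathrm{Ber}((\zeta+\gamma H(\theta,x))/n)$.

Thus the coin of each $c\in[2a]$ is tossed exactly once per pass. The block ends after the first pass in which a share coin succeeds, or after $n$ passes. The environment then appends $(c,u_j+ic)$ to the history, where $c$ is the least successful index, or $c=1$ if there is none. After the last block it offers only the safe action.

The true parameter always fits the history, and the mean reward is $F_\theta(x)/n$.

**Part II: Properties of the tables.** For a station $s$ in a block $j\le|h|$, let $G_h(i,s)$ be the first line in the definition of $G$, with $u_j=z_j-ic_j$. With probability at least $3/4$, all of the following hold.

- **(T1)** For any $D$ risky actions and any forest with $D$ edges on the parameters, some edge $\{\theta,\theta'\}$ has $H(\theta,x)\ne H(\theta',x)$ at $25M$ or more of those actions.
- **(T2)** For any $16D$ stations and any forest with $D$ edges on the set of all stations, some edge $\{i,i'\}$ has $E(i,s)\ne E(i',s)$ at $4D$ or more of the given stations.
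- **(T3)** For any $h$, any set $S$ of $D$ stations in the first $|h|$ blocks, and any forest with $D$ edges on the set of all stations, some edge has $G_h(i,s)\ne G_h(i',s)$ at $8a^2$ or more $s\in S$.
- **(T4)** For any $\theta$ and any $h$ of length $\ell-1$, the sum of $H(\theta,x)$ over the $P$ actions whose history is a prefix of $h$ is at most $2Pp+3M$.

For (T1)–(T3), root each tree, expose parents before children, and count disagreements over all edges. We use the Chernoff bound in this form: if adapted indicators have conditional means bounded below by constants with sum $\mu$, then their sum is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.

For (T1), $\mu=D^2p\ge50MD$ and there are at most $\exp(3MD)$ choices. For (T2), $\mu=8D^2$ and there are at most $P^{18D}$ choices.

For (T3), choose in each row $(j,r)$ an index $c\in\{2r-1,2r\}$ with $c\ne c_j$, and condition on the table of the other index. The chosen index marks the column $\chi_{j,c}(z_j+i(c-c_j))$. These columns are independent and uniform across $i$ and across rows.

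Let $S_{j,r}$ be the part of $S$ in this row, and consider an edge just before the child's column is exposed. If the two endpoints agree on $S_{j,r}$ without this mark, the mark creates a disagreement with probability $|S_{j,r}|/Q$. Otherwise, at most one of the $Q$ columns restores agreement. In both cases the endpoints disagree on $S_{j,r}$ with conditional probability at least $|S_{j,r}|/(2Q)$. So $\mu=D^2/(2Q)\ge500a^2D\log d$, against at most $\exp(M)P^{3D}$ choices.

For (T4), each of the at most $\exp(2M)$ sums is too large with probability at most $\exp(-3M)$. All four union bounds tend to zero as $d\to\infty$.

The variance of a coin is at most its success probability. So (T4) bounds the total variance by

$$1+2\ell+P\zeta+\gamma(2Pp+3M)\le1+2\ell+\Lambda+2\ell^{3/2}/a^2+\ell\le7\Lambda.$$

Here we used $\ell\ge\log d$ and $\ell^{3/2}/a^2\le\ell\sqrt{\max\{\Lambda,d\}/d}\le\Lambda$.

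**Part III: The eluder dimension.** Assume (T1)–(T3). Take a sequence as in Definition 1 with $\alpha=0$, and drop its first element. Each remaining $x_t$ has a witness $\Delta_t=F_{\theta_t}-F_{\theta_t'}$ with

$$\Delta_t(x_t)^2>\sum_{t'<t}\Delta_t(x_{t'})^2.$$

This property passes to subsequences, and it forces the actions to be distinct and risky. We count two kinds of terms separately.

*Terms with $|\Delta_t(x_t)|\le5/a$.* Apart from $\gamma H$, the values of $F_\theta$ at risky actions lie in $a^{-1}\mathbb Z$, and $\gamma\le1/(2a)$. Hence $|\Delta_t|\ge\gamma$ wherever $\Delta_t\ne0$, and in particular wherever the two $H$-values differ.

Consider the terms of this kind after the first $D$. Their witnesses have fewer than $(5/a)^2/\gamma^2=25M$ disagreements of $H$ on the first $D$ actions. By (T1), the graph of these witness pairs contains no forest with $D$ edges, so it involves at most $2D$ parameters. Apply Lemma 4 with feature vectors $(F_\theta(x_t)/\gamma)_\theta$, indexed by those parameters. It shows that there are $O(D\log d)$ such terms.

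*Terms with $|\Delta_t(x_t)|>5/a$.* Exactly one of $i_t,i_t'$ is the station of $x_t$, say $i_t$. We have $|\Delta_t|\le5/4$ everywhere and $|\Delta_t|\ge3/4$ at every action with that station. So each station occurs at most three times. Keep one term per station, and suppose for a contradiction that $50D$ terms remain. Let $Z$ be the first $16D$ actions.

Wherever the two $G$-values differ, $|\Delta_t|\ge1/(2a)$. Therefore, for every later $t$,

$$G(\theta_t,x)\ne G(\theta'_t,x)\text{ for fewer than }8a^2\text{ actions }x\in Z.\tag{4}$$

The later edges $\{i_t,i_t'\}$ cover at least $34D$ vertices, so they contain a forest with $17D$ edges. By (T2), at least $16D$ of these edges have $4D$ or more disagreements of $E$ on the stations of $Z$. Fix such an edge, with index $t$. At each of those actions the $G$-values differ unless both parameters fit its history. By (4), both parameters fit the histories of at least $3D$ actions of $Z$.

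Since $i_t\ne i'_t$, the equation $u_j+i_tc=u_j'+i_t'c$ has at most one solution $c\in[2a]$. So the histories fitted by both parameters form a chain under the prefix order.

Let $Z(h)$ be the set of actions of $Z$ whose history is a proper prefix of $h$. At most $aQ\le D$ actions of $Z$ share a history. Hence the chain has a shortest member $h_t$ with $|Z(h_t)|\ge D$, and this member has $|Z(h_t)|<2D$. It follows that at least $D$ actions of $Z$ have a history that equals or extends $h_t$.

By minimality, distinct values of $h_t$ are incomparable. So there are at most $16$ of them, and $D$ edges of the forest share a value $h$. For these edges, $G$ coincides with $G_h$ on $Z(h)$. Now (4) contradicts (T3).

Together, the two counts give $d_0(\mathcal F)\lesssim D\log d\lesssim d\log^2d$.

**Part IV: The signatures hide the good station.** Call *tape* the full sequence of risky actions and triples $(Y^0,Y^1,Y^2)$ that the environment would produce if the learner never played safe. Any interaction is a function of the tape and the learner's randomness. Let $\mathbb P_i$ be the law of the tape when $i$ is fixed and $(u,\kappa)$ is uniform.

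For $b\in\{0,1\}$, let $W_b=\mathrm{Ber}((\zeta+\gamma b)/n)^{\otimes n}$, and put $\bar W=(1-p)W_0+pW_1$. Define $\mathbb P_i'$ like $\mathbb P_i$, except that the $n$ potential values of $Y^2$ at each station are drawn from $\bar W$, independently of everything else. We claim that

$$\mathbb E_H\,\mathrm{TV}(\mathbb P_i,\mathbb P'_i)\le2d^{-4}.\tag{5}$$

Condition on $u$ and on the coins for $Y^0$ and $Y^1$. This fixes $P$ distinct risky actions, independently of $H$. On these actions, the keys $\kappa$ have independent $\mathrm{Ber}(p)^{\otimes P}$ codewords. Draw independent pairs $(b_s,y_s)$ with $b_s\sim\mathrm{Ber}(p)$ and $y_s\sim W_{b_s}$, and put

$$L=\prod_{s}\frac{W_{b_s}(y_s)}{\bar W(y_s)}.$$

By Lemma 5 in Appendix D with $K=d^{15\ell}$, it suffices to show that $\Pr(L>d^{7\ell})\le d^{-4}$.

- Suppose $\Lambda\le d$, so that $\zeta=0$. A station has a success with probability $\pi\le p\gamma$, and $P\pi\le\ell^{3/2}/a^2\le\ell$. Its factor in $L$ is $1/p\le2d$ if it has a success, and at most $1/(1-\pi)$ otherwise. With probability at least $1-\exp(-4\ell)\ge1-d^{-4}$, at most $6\ell$ stations have a success. In that case $L\le(2d)^{6\ell}\exp(2\ell)\le d^{7\ell}$.
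- Suppose $\Lambda>d$, so that $\gamma^2/\zeta=a/M\le1/2$. The chi-square divergence of $W_1$ from $W_0$ is at most $\exp(2a/M)-1\le4a/M$. Each factor of $L$ therefore has mean
$$1+p(1-p)\sum_y\frac{(W_1(y)-W_0(y))^2}{\bar W(y)}\le1+\frac{4pa}M.$$
Hence $\mathbb EL\le\exp(4\ell^2/M)\le\exp(\ell)$, and Markov's inequality applies.

This proves (5). Since $2P\le d^2$, another use of Markov's inequality lets us fix tables that satisfy (T1)–(T4) and

$$\sum_i\mathrm{TV}(\mathbb P_i,\mathbb P_i')\le4d^{-2}.$$

Let $\mathbb P_i''$ be $\mathbb P_i'$ with $Y^0$ set to zero. Station $i$ is played at most $n$ times and $(1-1/n)^n\ge1/4$. So $\mathbb P'_i\ge\frac14\mathbb P_i''$ as measures.

Let $\mathbb Q$ be the restriction of $\mathbb P_i''$ to tapes that have at least $\ell n/10$ passes and no pass with two successful share coins. *This measure does not depend on $i$.* Indeed, on such a tape, the $Y^1$-values and the message of block $j$ are determined by the share coins and by the single value $z=u_j+ic$. The only success, if there is one, appears in row $\lceil c/2\rceil$ and column $\chi_{j,c}(z)$. For every $i$, the value $z$ is uniform and independent of the coins and of the other blocks.

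The expected number of passes in a block is at least $\sum_{k<n}(1-2/n)^k\ge0.4n$, and there are at most $\ell n$ passes in all. So there are at least $\ell n/10$ passes with probability at least $1/3$. Some pass has two successes with probability at most $\ell n\binom{2a}2(an)^{-2}\le1/10$. Hence $\mathbb Q$ has mass at least $1/5$.

**Part V: The regret.** Fix an algorithm, and include its randomness in all the measures. Define two kinds of events.

- $A$: the tape has at least $\ell n/10$ passes, and the learner reaches its end within $T$ rounds.
- $A_i$: the learner plays safe at least $T/(2P)$ times while station $i$ is offered.

A tape has length at most $Pn\le T/2$, so these events cover the support of $\mathbb Q$. For any fixed station $i_0$,

$$\mathbb P_{i_0}(A)+\sum_i\mathbb P_i(A_i)\ge\frac1{20}-\frac8{d^2}\ge\frac1{25}.$$

So either $\mathbb P_{i_0}(A)\ge1/50$, or $\mathbb P_i(A_i)\ge1/(50P)$ for some $i$.

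A risky play at a wrong station costs at least $1/(4n)$, so on $A$ the regret is at least $(P/10-1)/4$. A safe play at the good station costs at least $1/(2n)$, so under $\mathbb P_i$ the regret on $A_i$ is at least $T/(4Pn)\ge P^2/4$. In either case, some parameter has expected regret $\gtrsim P$. ∎

## Appendix C. Proof of Theorem 2

Throughout this appendix, $\tau=1$.

**Part I: The forecasts can replace the variances.**

*Proof of Lemma 1.* Fix a round and drop the index $t$. Put $b=f^\star(x)-m$ and $\omega=\mathbb Er^2=\sigma^2+b^2$. Assumption 1 gives $\sigma^2\le2$ and $\mathbb E(\eta^2-1)_+\le\sigma^2/2$. Since $|b|\le2$, we have $\omega\le6$ and $r^2\le\frac32\eta^2+12$. Thus $(r^2-16)_+\le\frac32(\eta^2-1)_+$, which gives

$$\omega/4\le\mathbb E\bar r^2\le\omega.\tag{6}$$

For an expert $e$, let $h_e=u_eg_e=2^{-8}\phi_v(g_e)$, and note that $h_e\ge256u_e^2v$. We also use $|\psi(z)-z|\le z^2$.

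*The total wealth stays small.* By (2) and (6),

$$\mathbb EX_e\le u_eb+65u_e^2\omega-128u_e^2v\le u_eb+128u_e^2(\omega-v),\qquad\mathbb EX_0\le\frac{v-\omega}{128}.$$

So the total wealth $K=w_0+\sum_ew_e$ has expected increment at most $bU_1+(\omega-v)U_2$. Apply (1) with $m'=f^\star(x)$ and $v'=\max\{\omega,1/T\}$. The expected increment is then at most $|U_2|/T\le K/T$.

Hence $K_t(1+1/T)^{-t}$ is a nonnegative supermartingale with $K_0\le1$. By Ville's inequality, with probability at least $1-\delta/3$,

$$K_t\le9/\delta\quad\text{for all }t\le T.\tag{7}$$

*Correct experts gain wealth.* Suppose $f^\star(x)\in I_e$. Then $u_eb\ge h_e\ge0$, and (6) gives

$$\mathbb EX_e\ge u_eb-u_e^2\omega+16u_e^2\omega-h_e/2\ge h_e/2+15u_e^2\omega.$$

Since $64|u_e|\bar r\le1$, we have $|X_e|\le2|u_er|+|u_eb|/2$. So $\mathbb EX_e^2\le\frac{25}4u_e^2\omega$. For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$, and therefore

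$$\mathbb E\frac1{1+X_e}\le1-\frac{h_e}2.$$

It follows that

$$\sum_e\pi_e\prod_{s\le t}\frac{\exp(h_{e,s}/2)\,\mathbf 1\{f^\star(x_s)\in I_{e,s}\}}{1+X_{e,s}}$$

is a nonnegative supermartingale. With probability at least $1-\delta/3$ it never exceeds $3/\delta$.

By (7), $\pi_e\prod_{s\le t}(1+X_{e,s})\le9/\delta$. So each expert that agrees with $f^\star$ up to time $t$ satisfies $\exp(\frac12\sum_{s\le t}h_{e,s})\le27/(\delta\pi_e)^2$. This implies (3), and hence $f^\star\in\mathcal F_t$.

*The variance forecasts have a small sum.* We have $1+X_0\ge(1+v/128)(1-\bar r^2/32)$, so $\log(1+X_0)\ge v/256-\bar r^2/16$. By (7),

$$\sum_tv_t\le16\sum_t\bar r_t^2+256\log(18/\delta).$$

Finally, $\mathbb E\exp(\bar r^2/16)\le\exp(\omega/8)$. So with probability at least $1-\delta/3$, we have $\sum_t\bar r_t^2\le2\sum_t\omega_t+16\log(3/\delta)$. ∎

**Part II: Width of the confidence set.** Fix a level $\nu$ and $f\in\mathcal F_t$. Write $B_j$ for the bucket $B_{\nu,j}$ after round $t$, and put $g_s=f(x_s)-m_s$. We use the following fact twice.

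**(S)** Suppose a sketch $e$ on $B_i$ with radius $\rho$ has $\sum_{s\in B_i}(f(x_s)-z_s)^2\le\rho^2$. Then $e$ agrees with $f$ up to time $t$, and $|g_{e,s}-g_s|\le2\rho$ for all $s\in B_j$ with $j>i$.

Agreement holds because the partial sums are no larger than the full sum. For the second claim, $x_s$ is $\alpha$-dependent on the part of $B_i$ before round $s$. Any two functions admitted by the sketch are within $2\rho$ on that part. So $I_{e,s}$ has length at most $\max\{\alpha,2\rho\}=2\rho$, and it contains $f(x_s)$.

Note also that rounding at most $T$ values to the grid $T^{-2}\mathbb Z$ causes a Euclidean error of at most $\alpha$.

*Proof of Lemma 2.* If $\log N\le d$, take a cover expert within $\alpha$ of $f$. Otherwise, take the sketch on $B_1$ with $J=B_1$, the rounded values of $f$, and $\rho=\alpha$. In both cases $e$ agrees with $f$, we have $\Gamma_e\lesssim\ell\iota$, and $|g_{e,s}-g_s|\le2\alpha$ on the buckets $j\ge2$.

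The function $\phi_v$ is $2$-Lipschitz and nonincreasing in $v$. So $\phi_\nu(g_s)\le\phi_{v_s}(g_{e,s})+4\alpha$ on those buckets. By (3), the sum is at most $\Gamma_e+4$. ∎

*Proof of Lemma 3.* For $k\ge2$, put

$$A=2\beta/k,\qquad\gamma_0=16(\nu+\sqrt{\nu A})+A/\sqrt\ell.$$

We first show that

$$\frac1k\sum_{j=k+1}^{2k}\|g\|_{B_j}\lesssim\frac\iota k+\sqrt{A\gamma_0},\qquad\text{where }\|g\|^2_{B_j}=\sum_{s\in B_j}g_s^2.\tag{8}$$

By Lemma 2, some $i\in\{2,\dots,k\}$ has $\sum_{s\in B_i}\phi_\nu(g_s)\le A$. Define

$$S(\gamma)=\sum_{j>k}\sum_{s\in B_j}|g_s|\,\mathbf 1\{|g_s|>\gamma\}.$$

Fix $\gamma\in[\gamma_0,2)$. Let $q=\lceil(8A/\gamma)^2\rceil$, and let $J$ index the $q$ largest values of $|g_s|$ in $B_i$, or all of $B_i$ if it has fewer elements. Each $s\in B_i\setminus J$ has $\phi_\nu(g_s)\le A/q$. Since $g^2\le\nu\phi_\nu(g)+\phi_\nu(g)^2$,

$$\sum_{s\in B_i\setminus J}g_s^2\le\nu A+A^2/q.$$

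Consider the sketch on $B_i$ that stores the rounded values of $f$ on $J$. It satisfies the hypothesis of (S) with an admissible radius

$$\rho\le\sqrt{\nu A}+\gamma/8+2\alpha\le\gamma/4,$$

where we used $\alpha\le\nu$.

For each $s$ counted in $S(\gamma)$, fact (S) gives $|g_{e,s}|\ge|g_s|/2\ge\nu\ge v_s$. So $\phi_{v_s}(g_{e,s})\ge|g_s|/2$, and (3) yields

$$S(\gamma)\le2\Gamma_e\lesssim\iota\,(1+A^2/\gamma^2)\qquad(\gamma\ge\gamma_0).\tag{9}$$

For $\gamma\ge2$ the bound on $S(\gamma)$ is trivial, because $S(\gamma)=0$.

Now split the entries in the buckets $j>k$ into three ranges.

- Entries with $|g_s|\le\gamma_0$ satisfy $g_s^2\le\gamma_0\phi_\nu(g_s)$. By Lemma 2, their squares sum to at most $\beta\gamma_0$.
- Entries with $\gamma_0<|g_s|\le A$ are grouped dyadically. By (9), their squares sum to at most
$$\sum_{\gamma\in\{\gamma_0,2\gamma_0,4\gamma_0,\dots\},\ \gamma<A}2\gamma S(\gamma)\lesssim\frac{\iota A^2}{\gamma_0}\le\iota\ell\gamma_0\le\beta\gamma_0.$$
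- The remaining entries have absolute values that sum to $S(\max\{\gamma_0,A\})\lesssim\iota$.

The triangle and Cauchy–Schwarz inequalities give $\sum_{j=k+1}^{2k}\|g\|_{B_j}\lesssim\iota+\sqrt{k\beta\gamma_0}$. This is (8).

Now let round $t$ be put in $B_{\nu,j}$, and let $f,f'\in\mathcal F_{t-1}$. If $j\le4$, the lemma follows from $|f-f'|\le2$. Otherwise take $k=\lfloor(j-1)/2\rfloor$, so that $k\ge2$ and $k\ge j/3$.

The action $x_t$ is $\alpha$-dependent on each of $B_{k+1},\dots,B_{2k}$ as they stand after round $t-1$. With $g_s'=f'(x_s)-m_s$, each of these buckets $B$ gives

$$|f(x_t)-f'(x_t)|\le\alpha+\|g\|_B+\|g'\|_B.$$

Average over the $k$ buckets and apply (8) to $f$ and $f'$ at time $t-1$. The lemma follows because $\iota/k\le A/\ell$, $A\le6\beta/j$, and

$$\sqrt{A\gamma_0}\lesssim\sqrt{\nu A}+\nu^{1/4}A^{3/4}+A\ell^{-1/4}.\qquad∎$$

**Part III: Bounding the regret.**

*Proof of Theorem 2.* Work on the event of Lemma 1. There are $O(\iota)$ levels. At each level, the first bucket contributes at most $4d$ to $\sum_t(f^\star(x_t)-m_t)^2$. The other buckets contribute at most $8\beta$, by Lemma 2 and the inequality $g^2\le8\phi_\nu(g)$ for $|g|\le2$. Since $\ell\le2d$, Lemma 1 gives

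$$V:=\sum_tv_t\lesssim\Lambda_T+d\iota^2.\tag{10}$$

Because $f^\star\in\mathcal F_{t-1}$, the regret of round $t$ is at most $\sup_{f\in\mathcal F_{t-1}}f(x_t)-f^\star(x_t)$. Lemma 3 bounds this quantity.

Let level $\nu$ contain $n_\nu$ rounds, with bucket indices $j_t$. Each index occurs at most $d$ times. So, summing over the rounds of this level,

$$\sum_t j_t^{-1/2}\le2\sqrt{dn_\nu},\qquad\sum_t j_t^{-3/4}\le4d^{3/4}n_\nu^{1/4},\qquad\sum_t j_t^{-1}\lesssim d\iota.$$

Also $\sum_\nu\nu n_\nu\le2V$. By Hölder's inequality over the levels,

$$\begin{aligned}R_T&\lesssim T\alpha+\sum_\nu\Big(\sqrt{d\beta\,\nu n_\nu}+(d\beta)^{3/4}(\nu n_\nu)^{1/4}+d\beta\ell^{-1/4}\iota\Big)\\&\lesssim\iota\sqrt{d\ell V}+\iota^{3/2}(d\ell)^{3/4}V^{1/4}+\iota^3d\ell^{3/4}.\end{aligned}$$

Substituting (10) and restoring the scale $\tau$ proves the theorem. ∎

## Appendix D. Auxiliary Proofs

Both lemmas are standard. We include proofs for completeness.

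**Lemma 4 (Elliptical potential).** Let $\vartheta_t,\varphi_t\in\mathbb R^k$, for $t\le m$, have norms at most $B$, where $B\ge1$. Suppose that $\langle\vartheta_t,\varphi_t\rangle^2\ge\max\{1,\sum_{s<t}\langle\vartheta_t,\varphi_s\rangle^2\}$ for all $t$. Then $m\lesssim k\log(2kB)$.

*Proof.* Let $\Sigma_t=B^{-2}I+\sum_{s\le t}\varphi_s\varphi_s^\top$. Then $\vartheta_t^\top\Sigma_{t-1}\vartheta_t\le2\langle\vartheta_t,\varphi_t\rangle^2$. By Cauchy–Schwarz, $\varphi_t^\top\Sigma_{t-1}^{-1}\varphi_t\ge1/2$. Hence $(3/2)^m\le\det\Sigma_m/\det\Sigma_0\le(1+mB^4)^k$, which gives the claim. ∎

**Lemma 5 (Soft covering).** Let $b,b_1,\dots,b_K$ be independent and identically distributed. Let $W_b$ be a distribution on a finite set, and put $\bar W=\mathbb EW_b$. Given $b$, let $y\sim W_b$. Then, for every $\lambda>0$,

$$\mathbb E\,\mathrm{TV}\Big(\frac1K\sum_{\kappa\le K}W_{b_\kappa},\ \bar W\Big)\le\frac12\sqrt{\frac\lambda K}+\Pr\Big(\frac{W_b(y)}{\bar W(y)}>\lambda\Big).$$

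*Proof.* Fix a point $y'$ with $\bar W(y')>0$. The ratios $L_\kappa=W_{b_\kappa}(y')/\bar W(y')$ are independent and have mean one. The truncated variable $L_\kappa\mathbf 1\{L_\kappa\le\lambda\}$ has variance at most $\lambda$. Therefore

$$\mathbb E\Big|\frac1K\sum_\kappa L_\kappa-1\Big|\le\sqrt{\lambda/K}+2\,\mathbb E\big[L_1\mathbf 1\{L_1>\lambda\}\big].$$

Multiply by $\bar W(y')/2$ and sum over $y'$. ∎
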